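# Chattering in Time Optimal Attitude Control of a Fully Actuated Rigid Body

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimum time attitude maneuvers are considered for a rigid body whose three principal-axis control moments are bounded separately. It is proved that, for any moments of inertia and any positive bounds, there is a nonempty open set of boundary conditions for which every globally optimal control has a singular arc of order two and switches infinitely often. This also happens in rest-to-rest maneuvers. For an axisymmetric or inertially symmetric body with arbitrary bounds, it happens on an open set of targets adjacent to a family of optimal eigenaxis rotations. For a body with distinct moments of inertia, it happens for all targets outside any given neighborhood of certain finitely many circles in SO(3), once the bound about the axis of least inertia is large enough. The same conclusion holds with fixed bounds for every sufficiently slender body. The thresholds are not estimated.

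## I. Introduction

An agile spacecraft often has a separate actuator for each principal axis, so that its control moment lies in a box. Many methods for computing its fastest maneuvers search over finitely many switching times. Whether this is justified depends on the structure of the optimal control.

Lee, Leok and McClamroch [1] derived necessary conditions directly on SO(3) and showed that there is no singular arc when the control moment lies in a ball. They pointed to the singular controls of the box problem as a further application. For an inertially symmetric body with a cubical constraint, rest-to-rest maneuvers with five to seven switchings were found numerically in [2], [3], and the possible singular controls were analyzed in [4]. The abstract of [5] states that rest-to-rest boundary conditions preclude singular time optimal controls for arbitrary moments of inertia. Singular arcs of order two appear in studies of axisymmetric spacecraft with a reduced attitude model [6], [7], although no example with a singular axial moment was found in [7]. General restrictions on singular extremals of mechanical systems are given in [8].

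Infinite switching next to a singular arc of order two, known as chattering, was discovered by Fuller [9]. It is a stable feature of extremal flows [10], [11]. It has been studied for manipulators and angular velocity stabilization [11], underwater vehicles [12], Dubins paths with angular acceleration control [13], and coupled attitude and orbit dynamics [14]. These results do not decide whether a globally optimal maneuver of the fully actuated rigid body must chatter, and we know of no earlier proof that it must.

The aim here is to give such a proof. Every optimal control is shown to have a singular arc and infinitely many switchings in three situations:

1. rest-to-rest maneuvers of an axisymmetric body, including the model of [2], for almost every target near certain eigenaxis rotations (Theorem 1);
2. rest-to-rest maneuvers of an asymmetric body with a sufficiently strong actuator on its axis of least inertia, or of a sufficiently slender body, for all targets away from finitely many circles (Theorem 2);
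3. an open set of boundary conditions, not necessarily rest-to-rest, for every body and every box (Theorem 3).

In particular, the conclusion stated in [5] does not hold in general.

Section II formulates the problem and gives a criterion that forces a singular arc. Sections III–V prove the three theorems, and Section VI applies them to the models of [1] and [2].

## II. Time Optimal Attitude Control with Per-Axis Bounds

### A. Equations of Motion

The attitude $R\in\mathrm{SO}(3)$ and the body angular velocity $\Omega$ satisfy
$$J\dot\Omega+\Omega\times J\Omega=u,\qquad \dot R=R\hat\Omega,\qquad |u_i|\le b_i,$$
where $J=\mathrm{diag}[J_1,J_2,J_3]$, $J_i,b_i>0$, and $\hat xy=x\times y$. Put $v_i=u_i/J_i$, $a_i=b_i/J_i$, and
$$k_1=\frac{J_2-J_3}{J_1},\qquad k_2=\frac{J_3-J_1}{J_2},\qquad k_3=\frac{J_2-J_1}{J_3}.$$
Then $|v_i|\le a_i$ and
$$\dot\Omega_1=v_1+k_1\Omega_2\Omega_3,\quad \dot\Omega_2=v_2+k_2\Omega_1\Omega_3,\quad \dot\Omega_3=v_3-k_3\Omega_1\Omega_2.\tag{1}$$

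Complex notation is useful in two cases.

- If $J_2=J_3$, let $k=k_2=k_3<1$ and $\rho=1$.
- If $J_1<\min(J_2,J_3)$, let $k=\sqrt{k_2k_3}\in(0,1)$ and $\rho=\sqrt{k_2/k_3}$.

With $z=\Omega_2+i\rho\Omega_3$ and $V=v_2+i\rho v_3$,
$$\dot z=-ik\Omega_1z+V.\tag{2}$$
Write $\xi\cdot\eta=\mathrm{Re}(\bar\xi\eta)$ and $\xi\wedge\eta=\mathrm{Im}(\bar\xi\eta)$. The control $V$ lies in a rectangle whose vertices have modulus $D=|a_2+i\rho a_3|$. As for norm-invariant systems [15], wherever $z\ne0$ we have
$$\frac{d}{dt}|z|=\frac{V\cdot z}{|z|}\in[-D,D].\tag{3}$$

### B. The Minimum Time Problem

By left invariance we take $R(0)=I_{3\times3}$. The data are $\mathcal D=(J,b,\Omega_0,R_f,\Omega_f)$, with $J$ always diagonal. We seek the least time $T(\mathcal D)$ in which a measurable control transfers $(I_{3\times3},\Omega_0)$ to $(R_f,\Omega_f)$.

Any two states can be joined by braking with a moment opposite to $J\Omega$, turning slowly about a fixed axis, and running a braking maneuver backward. Since $\Omega$ is bounded on bounded time intervals, Filippov's existence theorem [16] shows that the minimum is attained.

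The same construction joins two states near a common rest state in a short time, locally uniformly in $(J,b)$. Hence $T(\cdot)$ is upper semicontinuous at rest-to-rest data: rescale an optimal control to the perturbed bounds and correct the small final error.

### C. Necessary Conditions for Optimality

*Multiplier equations.* By the maximum principle [16], an optimal maneuver has a nonzero multiplier $(p,q)\in\mathbb R^6$ such that $v_ip_i=a_i|p_i|$ almost everywhere and
$$\begin{aligned}
\dot p_1&=k_3\Omega_2p_3-k_2\Omega_3p_2-q_1,\\
\dot p_2&=k_3\Omega_1p_3-k_1\Omega_3p_1-q_2,\\
\dot p_3&=-k_2\Omega_1p_2-k_1\Omega_2p_1-q_3,\qquad \dot q=q\times\Omega .
\end{aligned}\tag{4}$$
These are the equations of [1] with $p=-J\lambda^\Omega$ and $q=-\lambda^R$. An *optimal extremal* is a globally optimal maneuver together with any such multiplier, normalized by $|(p,q)(0)|=1$.

Both $H=p\cdot\dot\Omega+q\cdot\Omega$ and $Rq$ are constant. In particular,
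$$q(0)=R_f\,q(T).\tag{5}$$
For rest-to-rest data, evaluating $(R_f^TR,-\Omega,v,p,-q)$ at $T-t$ gives, after normalization, an optimal extremal for the target $R_f^T$. We call this *reversal*.

In complex notation let $P=p_2+ip_3/\rho$ and $a_0=\min(a_2,\rho a_3)$. Then $V\cdot P=v_2p_2+v_3p_3\ge a_0|P|$, and
$$\dot p_1=k\,z\wedge P-q_1,\qquad \dot P=-ik\Omega_1P-(q_2+iq_3/\rho)-k_1p_1(\Omega_3+i\Omega_2/\rho).\tag{6}$$

*Derivatives of the switching function.* When $\dot p_1$ is differentiated, the terms containing $\Omega_1$ cancel:
$$\ddot p_1=k_3v_2p_3-k_2v_3p_2+(1-k_3)q_3\Omega_2-(1-k_2)q_2\Omega_3+k_1p_1(k_2\Omega_3^2-k_3\Omega_2^2).\tag{7}$$
In complex notation, the first two terms are $kV\wedge P$.

Where $p_2p_3\neq0$, the controls $v_2,v_3$ are locally constant, and
$$p_1^{(3)}=A-W\Omega_1,\qquad p_1^{(4)}=F-Wv_1.\tag{8}$$
Here $A,W,F$ are polynomials in $k_i,v_2,v_3,\Omega,p,q$. Neither $A$ nor $W$ contains $\Omega_1$, and $F$ has degree at most two in $\Omega_1$. Explicitly,
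$$\begin{aligned}W={}&k_2k_3(v_2p_2+v_3p_3+4k_1p_1\Omega_2\Omega_3)\\&+(1-2k_3+k_2k_3)q_2\Omega_2+(1-2k_2+k_2k_3)q_3\Omega_3.\end{aligned}\tag{9}$$

*Singular arcs that reach a rest state.* A *singular arc* is an interval of positive length on which $p_1=0$. Suppose one of its endpoints has $\Omega=0$ and $p_2p_3\ne0$. At that point, $\dot p_1=p_1^{(3)}=0$ reads
$$q_1=0,\qquad (1-2k_3)v_2q_3=(1-2k_2)v_3q_2.$$
Unless $k_2=k_3=\frac12$, which means $J_2=J_3=2J_1$, it follows that
$$q\in\mathbb Rf_\pm,\qquad f_\pm=\big(0,\ (1-2k_3)a_2,\ \pm(1-2k_2)a_3\big),\tag{10}$$
where the sign is that of $v_2v_3$.

### D. Singular Arcs and Chattering

We now show that a small switching function must vanish on an interval. Part (i) below is an energy argument of the kind used for compactly supported solutions of higher order equations [17]. Part (ii) is a form of the classical junction condition [18].

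**Lemma 1.** *Let $\varphi\in W^{4,\infty}(\mathcal I)$ on a compact interval $\mathcal I$. Suppose that, almost everywhere,*
$$|\varphi|\le m,\qquad|\varphi^{(4)}|\le\Lambda,\qquad\varphi\varphi^{(4)}\le-\mu\Lambda|\varphi|,$$
*with $m,\Lambda,\mu>0$.*

*(i) There is $K=K(\mu)$ such that $\varphi=0$ at all points whose distance from $\partial\mathcal I$ is at least $K(m/\Lambda)^{1/4}$.*

*(ii) If $\varphi$ vanishes on an interval on one side of $\tau$, then on each interval adjacent to $\tau$ on the other side it either vanishes identically or takes both signs.*

*Proof.* (i) Scale so that $m=\Lambda=1$. Suppose $[t_0-L,t_0+L]\subset\mathcal I$, with $L\geq 2$ and $|\varphi(t_0)|>\frac12$. Interpolation gives $|\dot\varphi|,|\ddot\varphi|\le C_0$ for an absolute constant $C_0\ge1$. The function $G=\dot\varphi^2-\varphi\ddot\varphi$ satisfies
$$|G|\le2C_0^2,\qquad \ddot G=\ddot\varphi^2-\varphi\varphi^{(4)}\ge\mu|\varphi|.$$
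Since $|\varphi|\ge\frac14$ within distance $1/(4C_0)$ of $t_0$,
$$8C_0^2\ge G(t_0+L)+G(t_0-L)-2G(t_0)=\int_{-L}^L(L-|s|)\ddot G(t_0+s)\,ds\ge\frac{\mu(L-1)}{8C_0}.$$
This is false for $L=2+64C_0^3/\mu$. In the original scale, removing a length $L(m/\Lambda)^{1/4}$ from each end of $\mathcal I$ therefore halves the bound $m$. Iteration gives $K=L/(1-2^{-1/4})$.

(ii) The function and its first three derivatives vanish at $\tau$. Suppose $\varphi\ge0$ on an adjacent interval. Almost everywhere on it, $\varphi^{(4)}<0$ where $\varphi>0$ and $\varphi^{(4)}=0$ where $\varphi=0$. Taylor's formula gives $\varphi\le0$, so $\varphi=0$. The case $\varphi\le0$ is the same. ∎

Call a time *regular* if $p_2p_3\ne0$ and $|F|<a_1W$. Near a regular time,
$$p_1p_1^{(4)}\le-(a_1W-|F|)\,|p_1|,$$
so Lemma 1 applies to $p_1$.

A *Fuller junction* is a regular time in $(0,T)$ that is an endpoint of a maximal singular arc. On one side of it, $v_1=F/W$ is an unsaturated singular control of order two. On the other side, by Lemma 1(ii), $u_1$ equals $+b_1$ and $-b_1$ alternately on infinitely many intervals accumulating at the junction.

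We call $\mathcal D$ *chattering data* if every optimal extremal for $\mathcal D$ has a Fuller junction, possibly after a cyclic relabeling of the axes.

**Lemma 2.** *Suppose $T(\cdot)$ is upper semicontinuous at $\mathcal D$. Optimal extremals for data $\mathcal D_n\to\mathcal D$ have a subsequence converging uniformly to an optimal extremal for $\mathcal D$. If $\mathcal D$ is chattering data, so are all nearby data.*

*Proof.* Extend the extremals by constants after their final times. They are bounded and equi-Lipschitz. Along a subsequence they converge uniformly, their durations converge, and their controls converge weakly. Equations (1), (4) and $v_ip_i=a_i|p_i|$ are affine in $v$, so they pass to the limit. The limit has duration at most $T(\mathcal D)$ and is therefore optimal.

Suppose the limit has a Fuller junction $\tau$. For large $n$, a fixed interval around $\tau$ consists of regular times, with uniform constants. On one side of $\tau$ we have $p_1^n\to0$ uniformly, so $p_1^n$ vanishes on a subinterval by Lemma 1(i). On the other side, $p_1^n$ is nonzero somewhere. A Fuller junction lies between. ∎

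## III. Rest-to-Rest Maneuvers of an Axisymmetric Body

Let $J_2=J_3$, with $J_1$ and $b$ arbitrary. The inertially symmetric body is the case $k=0$. We first find an optimal eigenaxis rotation, and then show that almost all its neighbors chatter.

Identify $e_1^\perp$ with $\mathbb C$, and put $d=(0,a_2,a_3)$ and $Q=q_2+iq_3$. Then $|d|=D$, and
$$\begin{gathered}
\dot Q=-i\Omega_1Q+iq_1z,\qquad \dot q_1=Q\wedge z,\qquad \ddot p_1=kV\wedge P+(1-k)z\wedge Q,\\
A=(1-2k)V\wedge Q+(1-k)q_1|z|^2,\qquad W=k^2V\cdot P+(1-k)^2z\cdot Q.
\end{gathered}\tag{11}$$

### A. An Optimal Eigenaxis Rotation

Let $R_\theta=\exp(\theta\hat d/D)$ with $0<\theta<\pi$, and let $w(t)=\min(t,T-t)$.

*Optimality and uniqueness.* In a rest-to-rest maneuver to $R_\theta$, the point $\Gamma=Re_1$ moves on the unit sphere with speed $|z|$, and its endpoints are at distance $\theta$. By (3),
$$\theta\le\int_0^T|z|\,dt\le D\int_0^Tw\,dt=DT^2/4.$$
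Equality is attained by $\Omega=wd$, with $T=2c$ and $c=\sqrt{\theta/D}$.

Conversely, equality forces $|z|=Dw$. By (3), $Dz/|z|$ is then a vertex $V_0$ of the rectangle, and it is constant on $(0,T)$ by continuity. Equality also forces $\Gamma$ to follow a geodesic. The derivative of its unit tangent $R(V_0\times e_1)/D$ has tangential part $\Omega_1RV_0/D$, so $\Omega_1=0$. The final attitude gives $V_0=d$. Thus the optimal maneuver is unique.

*The multiplier.* Since $v_1=0$, we have $p_1\equiv0$. Since $v_2$ and $v_3$ both switch at $c$, we have $P(c)=0$. The equations $\dot p_1=\ddot p_1=0$ then give $q_1(c)=0$ and $d\wedge Q(c)=0$. Hence the multiplier is unique:
$$p=\kappa(c-t)d,\qquad q=\kappa d,$$
with $\kappa>0$ fixed by the normalization. Along this extremal,
$$F=0,\qquad W=\kappa D^2\big(k^2|c-t|+(1-k)^2w\big).\tag{12}$$

### B. Neighboring Targets

Consider targets $R_n\to R_\theta$ having optimal extremals without a Fuller junction. By Lemma 2, these converge to the extremal just found. We take $n$ large and omit the index on the extremals.

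By (4), $p_2$ and $p_3$ converge together with their derivatives. Each therefore has exactly one zero, denoted $c_2$ and $c_3$, and both zeros tend to $c$. By (12) and Lemma 1(i), there are singular arcs around $c/2$ and $3c/2$.

*These arcs reach $0$ and $T$.* If $k\neq0$, then (12) shows that all times in $[0,\min(c_2,c_3))$ and $(\max(c_2,c_3),T]$ are regular. As there is no Fuller junction, $p_1$ vanishes on both intervals.

If $k=0$, suppose the maximal singular arc around $c/2$ begins at $t_1>0$. There $z=t_1d$ and $W=t_1d\cdot Q>0$. The equations $\dot p_1=\ddot p_1=p_1^{(3)}=0$ give, in turn, $q_1=0$, $d\wedge Q=0$ and $\Omega_1=0$ at $t_1$. Then $\dot Q=0$ and $\dot q_1=0$ there, and differentiating $A-W\Omega_1$ gives $F(t_1)=0$. So $t_1$ is a Fuller junction, a contradiction. Reversal treats the final time.

*The case $k\ne\frac12$.* By (10), both $q(0)$ and $q(T)$ are multiples of $d$. They have the same norm and are close to $\kappa d$, so they are equal. By (5), $R_nd=d$.

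*The case $k=\frac12$.* Let $h=c_3-c_2$ and suppose $h\ne0$. Between the two zeros, (11) gives $p_1^{(3)}=o(1)$. At the zeros, $\ddot p_1$ jumps by $-a_2p_3(c_2)$ and $a_3p_2(c_3)$. Its total change is therefore
$$-2\kappa a_2a_3h\,(1+o(1))\neq0.$$
This is impossible, since $\ddot p_1=0$ on both sides. Hence $c_2=c_3=:c'$. At $c'$ we have $p=0$, and $\dot p_1=p_1^{(3)}=0$ gives $q_1=\Omega_1=0$.

Now replace $t$ by $2c'-t$, change the signs of $\Omega_1,P,q_1,V$, and keep $z,Q,p_1,v_1$. This preserves (1) and (4) and fixes the values of $(\Omega,p,q)$ at $c'$. Each singular arc solves a smooth differential equation with $v_1=F/W$. By uniqueness, the second arc is the reflection of the first.

Since $\Omega_2$ is strictly monotone on each arc, $T=2c'$. Also $q_1(0)=-\dot p_1(0)=0$. Thus $q(T)=q(0)$ is a nonzero vector orthogonal to $e_1$, and by (5) it is fixed by $R_n$.

We have proved the following.

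**Theorem 1.** *Let $J_2=J_3$, let $J_1$ and $b$ be arbitrary, and let $0<\theta<\pi$. The unique time optimal rest-to-rest maneuver to $R_\theta$ is the eigenaxis rotation, with $u_1=0$ and one switching in each of $u_2,u_3$. There is a neighborhood $\mathcal N$ of $R_\theta$ such that a rest-to-rest target $R_f\in\mathcal N$ gives chattering data*

- *if and only if $R_fd\neq d$, when $J_2\ne2J_1$;*
- *whenever its rotation axis is not orthogonal to $e_1$, when $J_2=2J_1$.*

By Lemma 2, chattering at each of these targets persists under small changes of the moments of inertia, the bounds and the boundary conditions.

## IV. Rest-to-Rest Maneuvers with a Fast Axis

We show that chattering becomes typical when the acceleration available about the axis of least inertia is large. Two limits are treated together.

- **(a) A strong actuator.** Fix $b_2,b_3$ and $J$, with $J_1<\min(J_2,J_3)$, excluding $J_2=J_3=2J_1$. Let $b_1\to\infty$. Define $f_\pm$ by (10).
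- **(b) A slender body.** Fix $b$. Let $J_1/J_2\to0$ with $|J_2-J_3|\le J_1$, an inequality satisfied by every physical body. Define $f_\pm=(0,b_2,\pm b_3)$.

In (b) we rescale time so that $J_2=1$. Then $k_2,k_3,\rho\to1$, and the lines in (10) converge to the lines $\mathbb Rf_\pm$ just defined.

Let $\mathcal E$ be the set of rotations that fix $e_1$ or map one of the lines $\mathbb Rf_+,\mathbb Rf_-$ onto one of these lines. It is a finite union of circles.

Take a sequence of parameters as in (a) or (b), and optimal rest-to-rest extremals with targets $R_n\to R_f$, where $R_fe_1\neq e_1$. We pass to subsequences freely and mostly omit the index. In both limits, $M:=a_1\to\infty$, the coefficient $k_1$ is bounded, and $k_2,k_3,a_2,a_3$ have positive limits.

The durations are bounded above, by comparison with a slow eigenaxis rotation. They are bounded below by (3), since $\Gamma=Re_1$ has to move. The letters $C,c_0$ denote positive constants independent of $n$, which may change from line to line.

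### A. The Initial Acceleration

The functions $|z|$ are equi-Lipschitz, so we may assume that they converge uniformly to a function $s$. With $D$ denoting its limiting value, we claim that
$$\lim_{t\downarrow0}s(t)/t=D.\tag{13}$$

*Slender body.* Let $\vartheta>0$ be the angle between $e_1$ and $R_fe_1$. The target can be reached by three rest-to-rest rotations, about $e_1$, about $(0,a_2,a_3)$, and again about $e_1$. The first and last take time $O(M^{-1/2})$. The middle one needs only $v_1=-k_1\Omega_2\Omega_3=O(1)$, and takes time $2\sqrt{\vartheta/D}+o(1)$.

The limiting duration thus satisfies $DT^2/4\le\vartheta$. On the other hand, $s\le D\min(t,T-t)$, and $\vartheta\le\int_0^Ts\,dt$ because $\rho\to1$. Hence $s=D\min(t,T-t)$, which gives (13).

*Strong actuator: a limit problem.* We use the roll angle $x=\int_0^t\Omega_1\,dt$ as a control, as in Goh's transformation [19]. The variables $\tilde z=e^{ikx}z$ and $\tilde R=R\exp(-x\hat e_1)$ satisfy
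$$\dot{\tilde z}=\zeta,\qquad\dot{\tilde R}=\tilde R\hat\omega,\qquad\omega=L\tilde z\in e_1^\perp\simeq\mathbb C,\tag{14}$$
where $(\zeta,L)=(e^{ikx}V,L_x)$ and
$$L_x\xi=\tfrac12(1+\rho^{-1})e^{i(1-k)x}\xi+\tfrac12(1-\rho^{-1})e^{i(1+k)x}\bar\xi .$$
Let $\mathcal U$ be the closed convex hull of all such pairs, over $x\in\mathbb R$ and admissible $V$. It is compact. Our maneuvers converge to a trajectory of (14) with controls in $\mathcal U$, running from $(I_{3\times3},0)$ to the set $\{\tilde Re_1=R_fe_1,\ \tilde z=0\}$.

This trajectory is time optimal. Indeed, take a competitor of duration $T'$. By the relaxation theorem [16], it is a uniform limit of trajectories with piecewise constant $(x,V)$. After a change on a set of small measure, $x$ is smooth and vanishes near both endpoints.

Each such approximation is an admissible motion of the body for large $M$, with $v_1=\ddot x-k_1\Omega_2\Omega_3$. It can be completed to the target by arbitrarily short corrections near rest and a roll lasting $O(M^{-1/2})$. So the limiting optimal duration is at most $T'$.

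*Strong actuator: the maximum principle.* The limit trajectory therefore has a nonzero Lipschitz multiplier $(P^\circ,q^\circ)\in\mathbb C\times\mathbb R^3$, with $\tilde Rq^\circ$ constant. Its control maximizes $P^\circ\cdot\zeta+Q^\circ\cdot L\tilde z$ over $\mathcal U$, where $Q^\circ=q_2^\circ+iq_3^\circ$. The maximum is a constant $H^\circ$. Evaluating it at $t=0$ and at a general time gives
$$D|P^\circ(0)|=H^\circ\ge a_0|P^\circ|+\sup_x\,Q^\circ\cdot L_x\tilde z .$$
The function under the supremum is a sum of two harmonics with distinct positive frequencies $1-k$ and $1+k$. Its supremum is nonnegative, and is positive unless $Q^\circ=0$ or $\tilde z=0$.

Suppose $P^\circ(0)=0$. Then $P^\circ\equiv0$, and $q^\circ$ is a nonzero multiple of $e_1$ wherever $\tilde z\ne0$. So $\tilde Re_1$ is locally constant on that open set, while $\omega=0$ off it. This contradicts $R_fe_1\ne e_1$.

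Thus $P^\circ(0)\ne0$, and $P^\circ(0)\cdot\dot{\tilde z}=D|P^\circ(0)|+O(t)$. Integration, together with $s\le Dt$, proves (13).

### B. Existence of a Singular Arc

The term containing $\Omega_1$ in (6) does not affect $|P|$. By Gronwall's inequality and (7)–(9), the quantities $z,p,q,\dot p_1,\ddot p_1,A,W$ are uniformly bounded. Moreover, $|P|$ is equi-Lipschitz and $|F|\le C(1+\Omega_1^2)$.

*An interval of slow roll.* Put $\ell=M^{-1/2}$. By (13), we can choose $\delta\to0$ so slowly that $\ell/\delta\to0$ and $|z(\delta)|=(D-o(1))\delta$.

On $[\delta/2,\delta]$ we then have $|z|\ge D\delta/4$, and the nonnegative function $D-V\cdot z/|z|$ has mean $o(1)$. Choose a subinterval $\mathcal I=[t_0,t_0+\ell]$ on which its mean is also $o(1)$.

Let $\Theta$ be the discrete, $2\pi$-periodic set of arguments of the four vertices. We have $V\cdot z/|z|\le D\cos\mathrm{dist}(\arg z,\Theta)$. For $0\le\tau\le1$ define
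$$Y(\tau)=\arg z(t_0)-k\int_{t_0}^{t_0+\ell\tau}\Omega_1\,dt.$$
By (2), $\arg z(t_0+\ell\tau)=Y(\tau)+O(\ell/\delta)$. Consequently,
$$|Y''|\le C,\qquad\int_0^1\mathrm{dist}(Y,\Theta)^2\,d\tau\to0.$$

If $|Y'(0)|\to\infty$, the integral would tend to the positive mean of the squared distance over a period. So $Y'(0)$ is bounded, and $Y$ converges in $C^1$ modulo $2\pi$. Its limit takes values in a discrete set and is therefore constant.

It follows that $\Omega_1=o(\sqrt M)$ and $Dz/|z|=V_*+o(1)$ uniformly on $\mathcal I$, for some vertex $V_*$. Since $|V-V_*|^2\le2(D^2-V\cdot V_*)$, the mean of $|V-V_*|$ on $\mathcal I$ tends to zero.

*The multiplier on this interval.* On any subinterval where $p_1$ has no zero, $\dot\Omega_1$ has a fixed sign and modulus at least $M-C$. Such subintervals of $\mathcal I$ therefore have length $o(\ell)$. Rolle's theorem and the bound on $\ddot p_1$ give
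$$\dot p_1=o(\ell),\qquad p_1=o(\ell^2)\qquad\text{on }\mathcal I.\tag{15}$$

By (6), $P$ varies by $o(1)$ on $\mathcal I$. By (7), $\ddot p_1=kV\wedge P+O(\delta)$ on $[0,\delta]$. The Hamiltonian can be written as
$$H=M|p_1|+V\cdot P-\Omega_1\dot p_1+k_1p_1\Omega_2\Omega_3+q_2\Omega_2+q_3\Omega_3 .$$
Averaging these two identities over $\mathcal I$ and using (15), we obtain
$$V_*\wedge P=o(1),\qquad V_*\cdot P=H+o(1)\qquad\text{on }\mathcal I.\tag{16}$$
In particular, $H$ is bounded.

*A lower bound for the Hamiltonian.* Equations (1) and (4) give
$$\frac d{dt}(p\cdot\Omega)=2p\cdot v-H,\qquad \frac d{dt}(P\cdot z)=V\cdot P-(q_2\Omega_2+q_3\Omega_3)-2k_1p_1\Omega_2\Omega_3.\tag{17}$$
Integrating the first identity between the two rest states yields
$$HT=2\int_0^T\big(M|p_1|+V\cdot P\big)\,dt.$$
Thus $H\ge0$ and $p_1\to0$ in $L^1$. As $\dot p_1$ and $\ddot p_1$ are bounded, both $p_1$ and $\dot p_1$ tend to zero uniformly.

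Suppose $H\to0$. Then $P\to0$ uniformly, $q_1\to0$ by (6), and $y:=Rq$ tends to a unit vector. The second identity in (17) shows that $\int_0^t(q_2\Omega_2+q_3\Omega_3)\,dt\to0$ uniformly. But
$$\Gamma\cdot y=q_1,\qquad\dot\Gamma\cdot(y\times\Gamma)=q_2\Omega_2+q_3\Omega_3.$$
So a uniform limit of the equi-Lipschitz curves $\Gamma$ lies on a great circle and has zero velocity along it. This contradicts $R_fe_1\ne e_1$. Hence $H\ge c_0$.

*The singular arc.* By (16), on $\mathcal I$ we have $|P|\ge c_0$, and the angle between $P$ and $V_*$ tends to zero. Thus $p_2p_3\ne0$ and $V=V_*$ there.

Since $|P|$ is equi-Lipschitz, $|P|\ge c_0$ on $[0,\delta]$. By (9),
$$W=k^2V\cdot P+O(\delta)\ge c_0\qquad\text{on }[0,\delta].$$
On $\mathcal I$ we also have $F=o(M)$. Lemma 1(i) now applies with $\Lambda=CM$, a fixed $\mu$, and $m=o(\ell^2)$. Since $(m/\Lambda)^{1/4}=o(\ell)$, the interval $\mathcal I$ contains a singular arc.

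### C. Existence of a Fuller Junction

Follow this arc backward to its first time $t_1\ge0$. As long as $p_2p_3\neq0$, we have $V=V_*$, and $\ddot p_1=0$ gives $V_*\wedge P=O(\delta)$. Since $|P|\ge c_0$, continuity prevents $P$ from reaching a coordinate axis. So $p_2p_3\ne0$ down to and including $t_1$.

Next, $p_1^{(3)}=0$ gives $\Omega_1=A/W=O(1)$, and hence $F=O(1)$. Therefore $t_1$ is regular for large $n$.

Suppose the extremals have no Fuller junction. Then $t_1=0$, and $q(0)$ lies on one of the lines in (10). By reversal, so does $q(T)$.

These vectors are nonzero for large $n$. Otherwise the second identity in (17) would give $\int_0^TV\cdot P\,dt\to0$, contrary to $|P(0)|\ge c_0$ and the Lipschitz bound on $|P|$. Equation (5) now shows, in the limit, that $R_f\in\mathcal E$.

Applying this to a hypothetical sequence of counterexamples in a compact set proves the following.

**Theorem 2.** *In either case below, let $\mathcal K$ be a compact subset of $\mathrm{SO}(3)\setminus\mathcal E$, where $\mathcal E$ is the corresponding finite union of circles.*

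*(a) Fix $b_2,b_3$ and $J$, with $J_1<\min(J_2,J_3)$ and not $J_2=J_3=2J_1$. For all sufficiently large $b_1$, every rest-to-rest target in $\mathcal K$ gives chattering data.*

*(b) Fix $b$. There is $\varepsilon>0$ such that, whenever $J_1<\varepsilon J_2$ and $|J_2-J_3|\le J_1$, every rest-to-rest target in $\mathcal K$ gives chattering data.*

*In both limits, the normalized Haar measure of the set of chattering targets tends to one.*

Part (a) covers every body with distinct moments of inertia, and Theorem 1 covers all other bodies. With Lemma 2, every rigid body therefore has an open set of bounds and rest-to-rest targets for which all optimal controls chatter.

## V. Arbitrary Inertia and Arbitrary Bounds

We finally remove the condition on the bounds by allowing a nonzero final angular velocity. In view of Theorem 1 and Lemma 2, we may assume that $J_1<\min(J_2,J_3)$ and $J_2\ne J_3$.

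*An optimal spin-up.* Let $d=(0,a_2,a_3)$, and fix $T>0$ with $|k_1|a_2a_3T^2<a_1$. The motion $\Omega=td$, $0\le t\le T$, is produced by
$$v=(-k_1a_2a_3t^2,\ a_2,\ a_3).$$
Let $\mathcal D_*$ be its data. Since $|z(T)|=DT$, it is optimal by (3). In any optimal maneuver for $\mathcal D_*$, the control $V=Dz/|z|$ is a constant vertex. Then $z=tV$, and (2) gives $\Omega_1=0$. So the optimal maneuver is unique.

*The multiplier.* Consider any solution of (4) along this motion with $p_1\equiv0$. It satisfies
$$q_1=t(k_3a_2p_3-k_2a_3p_2),\qquad\dot p_2=-q_2,\qquad\dot p_3=-q_3.$$
Put $\nu=e_1\times d/|d|$ and $\sigma=|d|t^2/2$. Since $q_1(0)=0$,
$$q=\kappa d+r(\nu\cos\sigma-e_1\sin\sigma)$$
for some constants $\kappa,r$. Computing the derivative of $q_1/t$ in two ways gives
$$r|d|\Big(\frac{\sin\sigma}{2\sigma}-\cos\sigma\Big)=\kappa a_2a_3(k_2-k_3)+r(k_2a_3\nu_2-k_3a_2\nu_3)\cos\sigma .$$
The functions $1$, $\cos\sigma$ and $\sin\sigma/\sigma$ are linearly independent, and
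$$k_2-k_3=\frac{(J_3-J_2)(J_2+J_3-J_1)}{J_2J_3}\ne0.$$
Thus $r=\kappa=0$. So $q=0$, and $p$ is a constant multiple of $(0,k_3a_2,k_2a_3)$.

Since $|v_1|<a_1$, every optimal extremal has $p_1\equiv0$. There is therefore exactly one, and its multiple is positive. Along it,
$$H>0,\qquad W=k_2k_3H>0,\qquad |F|=W|v_1|<a_1W.$$
Every time in $[0,T]$ is regular.

*Neighboring data.* A terminal covector that annihilates all first variations due to $v_1$ generates a solution of (4) with $p_1\equiv0$. If it is nonzero, it does not annihilate the variation of the final time, because $H\ne0$.

Hence the endpoint map is a submersion with respect to the final time and finitely many smooth variations of $v_1$. Small variations are admissible, since $|v_1|<a_1$. The implicit function theorem with parameters shows that $T(\cdot)$ is upper semicontinuous at $\mathcal D_*$.

By Lemmas 1 and 2, every optimal extremal for nearby data is close to the reference extremal, consists of regular times, and is singular near $T/2$. If it has no Fuller junction, it is singular throughout. It then solves the smooth system obtained by setting $v=(F/W,a_2,a_3)$.

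The final state of this system is a smooth function of $(J,b,\Omega_0)$, the duration, and an initial multiplier in the four-dimensional sphere $\{|(p,q)|=1,\ p_1=0\}$. Let these arguments range over small compact neighborhoods of their reference values. The resulting data form a compact set.

For fixed $(J,b,\Omega_0)$, the final states in this set depend on five parameters, so they form a null set in $\mathrm{SO}(3)\times\mathbb R^3$. All data sufficiently near $\mathcal D_*$ and outside the compact set are chattering data. This proves the last theorem.

**Theorem 3.** *For any positive $J_1,J_2,J_3$ and $b_1,b_2,b_3$, there is a nonempty open set of boundary conditions for which every time optimal control has a singular arc of order two and infinitely many switchings. This set contains maneuvers starting from rest, and at each of its points the conclusion persists under small changes of the moments of inertia and the bounds.*

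## VI. Examples

*The inertially symmetric body.* Take $J=I_{3\times3}$ and $b=(1,1,1)$, as in [2]. A rest-to-rest rotation $R_\theta$ through $\theta\in(0,\pi)$ about $(0,1,1)$ takes the minimum time $2^{3/4}\sqrt\theta$, with a single switching instant. By Theorem 1, for every sufficiently small $\epsilon\neq0$, each optimal maneuver to $R_\theta\exp(\epsilon\hat e_1)$ has infinitely many switchings.

*The elliptic cylinder.* Take $J=\mathrm{diag}[0.04,0.19,0.17]$, as in [1], and $b_2=b_3=0.1$. Then $f_\pm$ is parallel to $(0,13,\pm7)$. The targets in [1] are the rotations through $120^\circ$ and $180^\circ$ about $(1,1,1)$.

Neither target fixes $e_1$. They map $(0,13,\pm7)$ to vectors with first components $\pm7$ and $\frac23(13\pm7)$, respectively, so neither lies in $\mathcal E$. By Theorem 2(a), both maneuvers chatter once $b_1$ is large enough.

*A consequence for computation.* Fix chattering data. Take admissible controls whose durations tend to the minimum time and whose final states tend to the target. Their total variations must tend to infinity, since otherwise Helly's selection theorem would give an optimal control of bounded variation. Thus piecewise constant controls with a bounded number of pieces cannot approach the minimum time.

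## VII. Conclusions

The absence of singular arcs proved in [1] depends on the round shape of the control set. With separate bounds on the principal axes, every rigid body has an open set of maneuvers whose globally optimal controls all contain a singular arc and chatter. Rest-to-rest examples exist for the inertially symmetric body, and they fill most of SO(3) in the strong-actuator and slender limits of Theorem 2.

The proofs use the alignment of the actuators with the principal axes, and they give no numerical values for the neighborhoods or thresholds. It remains open whether an asymmetric body has a chattering rest-to-rest maneuver for every choice of bounds.

## References

[1] T. Lee, M. Leok, and N. H. McClamroch, "Time optimal attitude control for a rigid body," arXiv:0709.2514, 2007.

[2] K. D. Bilimoria and B. Wie, "Time-optimal three-axis reorientation of a rigid spacecraft," *J. Guid. Control Dyn.*, vol. 16, 1993.

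[3] X. Bai and J. L. Junkins, "New results for time-optimal three-axis reorientation of a rigid spacecraft," *J. Guid. Control Dyn.*, vol. 32, 2009.

[4] H. Seywald and R. R. Kumar, "Singular control in minimum time spacecraft reorientation," *J. Guid. Control Dyn.*, vol. 16, 1993.

[5] "Singular controls in time-optimal rigid body reorientation revisited," *AIAA Guidance, Navigation, and Control Conf.*, pp. 864–870, 1995, doi:10.2514/6.1995-3267.

[6] H. Shen and P. Tsiotras, "Time-optimal control of axisymmetric rigid spacecraft using two controls," *J. Guid. Control Dyn.*, vol. 22, 1999.

[7] E. R. Pager and A. V. Rao, "Minimum-time reorientation of axisymmetric rigid spacecraft using three controls," arXiv:2203.11394, 2022.

[8] M. Chyba, N. E. Leonard, and E. D. Sontag, "Singular trajectories in multi-input time-optimal problems: Application to controlled mechanical systems," arXiv:math/0205017, 2002.

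[9] A. T. Fuller, "Relay control systems optimized for various performance criteria," *Proc. First IFAC Congress*, Moscow, 1960.

[10] I. Kupka, "The ubiquity of Fuller's phenomenon," in *Nonlinear Controllability and Optimal Control*, Dekker, 1990.

[11] M. I. Zelikin and V. F. Borisov, *Theory of Chattering Control*, Birkhäuser, 1994.

[12] M. Chyba and T. Haberkorn, "Autonomous underwater vehicles: Singular extremals and chattering," in *Systems, Control, Modeling and Optimization*, Springer, 2006.

[13] H. J. Sussmann, "The Markov–Dubins problem with angular acceleration control," *Proc. IEEE Conf. Decision and Control*, 1997.

[14] J. Zhu, E. Trélat, and M. Cerf, "Minimum time control of the rocket attitude reorientation associated with orbit dynamics," arXiv:1507.00172, 2015; see also arXiv:1504.06219.

[15] M. Athans, P. L. Falb, and R. T. Lacoss, "Time-, fuel-, and energy-optimal control of nonlinear norm-invariant systems," *IEEE Trans. Automat. Control*, vol. 8, 1963.

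[16] A. A. Agrachev and Yu. L. Sachkov, *Control Theory from the Geometric Viewpoint*, Springer, 2004.

[17] F. Bernis, "Compactness of the support for some nonlinear elliptic problems of arbitrary order in dimension N," *Comm. Partial Differential Equations*, vol. 9, 1984.

[18] J. P. McDanell and W. F. Powers, "Necessary conditions for joining optimal singular and nonsingular subarcs," *SIAM J. Control*, vol. 9, 1971.

[19] B. S. Goh, "Necessary conditions for singular extremals involving multiple control variables," *SIAM J. Control*, vol. 4, 1966.
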